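\documentclass[12pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\I}{\mathcal{I}}

\title{\textbf{A short proof of efficiency of sieve MLE for parameters in marginals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sieve maximum likelihood estimator (SMLE) of Medovikov, Panchenko and Prokhorov for a multivariate model with parametric marginals and an unspecified copula. We give a short proof that it is asymptotically normal and semiparametrically efficient. The proof applies the mean value theorem to a single first-order inequality. The term left over is an entry of the Hessian, because the joint density is linear in the copula density. No empirical process argument, Kullback-Leibler expansion or Riesz representation is needed, and the estimator may lie on the boundary of the Bernstein-Kantorovich sieve. The original theorem defers its conditions on second derivatives to a supplement that we have not seen. We therefore state them ourselves, in a sample form and in the customary population form, and prove the theorem under each.
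\end{abstract}

\section{Introduction}

Let $Y=(Y_1,\ldots,Y_m)$ be a random vector whose marginal pdf's $f_j(y_j;\beta)$ and cdf's $F_j(y_j;\beta)$ depend on a parameter $\beta\in\mathbb{R}^p$, and whose copula density $c$ is unknown. With $\theta=(\beta,c)$, the log-density of one observation is
\begin{equation}\label{eq:l}
l(\theta)=\ln h(Y;\theta)=\sum_{j=1}^m\ln f_j(Y_j;\beta)+\ln c\big(F_1(Y_1;\beta),\ldots,F_m(Y_m;\beta)\big).
\end{equation}
\citet{mpp}, henceforth MPP, estimate $\beta$ from $N$ i.i.d.\ observations by maximizing the likelihood over $\beta$ and over a sieve of copula densities. Their main result is that this estimator is asymptotically normal, with variance equal to the semiparametric efficiency bound.

The literature offers two main routes to such a result. The first, on which MPP build, constructs a Riesz representer and compares the likelihood at the estimator with the likelihood at a small perturbation of it \citep[see, e.g.,][]{shen,cft,cwy}. One tunes the size of the perturbation and bounds the expected and the empirical parts of a Taylor remainder separately. The second treats the estimator as a solution of score equations \citep[see, e.g.,][Section 25.8]{vdv}. The shortest sieve version we know is Theorem 2.1 of \citet{dn}. However, it takes the approximate score equations as a hypothesis, along with stochastic equicontinuity and an expansion of the expected score. These equations are not automatic for the Bernstein-Kantorovich sieve of MPP, whose non-negativity constraints may bind.

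In this paper we use two features of the problem instead. First, the sieve is convex, so the derivative of the likelihood at its maximum, taken towards any other point of the sieve, is non-positive. One such inequality gives the theorem, except for a term involving the score in the direction of the estimation error. Second, $h$ is linear in $c$, so a score for $c$ is also a second derivative of $l$. The condition on second derivatives therefore disposes of the remaining term.

The ingredients have precedents. Expanding the score by the mean value theorem is the classical argument of \citet{cramer}. The direction in which we differentiate is that of the local alternative of \citet{shen}, who imposes a separate condition on the remaining term. Our identity for that term is Euler's relation for logarithmically homogeneous functions, familiar from interior-point methods \citep{nn}. What we add is their combination in this model.

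One qualification concerns the statement being proved. Assumption A4(C) of MPP refers to conditions on second-order derivatives that appear, with the proofs, only in a supplement. We have not had access to it and cannot certify a word-for-word match. We prove the full conclusion under each of two explicit versions of A4. One restricts the sample Hessian and leads to the argument just described. The other has the population form used in the two routes above, and under it our proof is a condensed form of the score-equation argument.

Section 2 sets up the estimator and states the theorems. Section 3 examines the assumptions through examples, and Section 4 concludes. The Appendix gives the proofs in full.

\section{Sieve MLE}

Let $\theta_o=(\beta_o,c_o)$ be the true value in $\Theta=B\times\Gamma$, where $\Gamma$ is a class of copula densities. Let $\Gamma_N\subset\Gamma$ be a sieve and put $\Theta_N=B\times\Gamma_N$. We write $\PN$ for the sample average and $E$ for the expectation over $Y$ under $\theta_o$, with any estimated arguments held fixed. The SMLE $\hat\theta=(\hat\beta,\hat c)$ is a maximizer of $\PN l(\theta)$ over $\Theta_N$.

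\subsection{Bernstein-Kantorovich Sieve}

Let $\pi_v$ be the beta density with parameters $(v+1,J_N-v)$, $v=0,\ldots,J_N-1$. The Bernstein-Kantorovich sieve \citep[see, e.g.,][]{ss} consists of the mixtures
\[
c(\mathbf{u})=\sum_{\mathbf{v}}\omega_{\mathbf{v}}\prod_{j=1}^m\pi_{v_j}(u_j),
\qquad \omega_{\mathbf{v}}\ge0,
\qquad \sum_{\mathbf{v}:\,v_j=k}\omega_{\mathbf{v}}=\frac1{J_N}\quad\text{for all } j,k.
\]
The weights range over a polytope, so $\Gamma_N$ is convex. The proof uses no other property of this sieve. In particular, estimated weights may equal zero.

\subsection{Asymptotic Properties}

We keep the numbering of assumptions in MPP.

\bigskip\noindent\textbf{Assumptions}\\
\textbf{A1} (identification) $B\subset\mathbb{R}^p$ is compact, $\beta_o$ is an interior point of $B$, and $\theta_o$ is the only maximizer of $El(\theta)$ on $\Theta$.\\
\textbf{A2} (smoothness) $\Gamma$ consists of the copula densities whose logarithm is H\"older of order $r>1/2$ on each cube $[a,b]^m\subset(0,1)^m$. Each $\ln f_j$ has two continuous derivatives in $\beta$.
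\bigskip

Conditions on second derivatives presuppose that these exist. We accordingly take $c_o$ and the members of $\Gamma_N$ to be twice continuously differentiable on $(0,1)^m$, and likewise each $F_j$ in $\beta$. As usual, the score $s=\partial l(\theta_o)/\partial\beta$ is taken to have mean zero and finite variance.

Write $\dot l(\theta)[\nu]$ and $\ddot l(\theta)[\nu,\tilde\nu]$ for the first and second directional derivatives of (\ref{eq:l}). For a direction $\nu=(\nu_\beta,\nu_\gamma)$ and $U_j=F_j(Y_j;\beta_o)$, the score and the Fisher inner product are
\[
\dot l(\theta_o)[\nu]=s'\nu_\beta+\frac{\nu_\gamma(U)}{c_o(U)},
\qquad
\langle\nu,\tilde\nu\rangle=E\big\{\dot l(\theta_o)[\nu]\,\dot l(\theta_o)[\tilde\nu]\big\}.
\]
Let $\|\cdot\|$ be the corresponding norm and let $V$ be the set of directions of finite norm in the linear span of $\Theta-\{\theta_o\}$. For $\nu\in V$ all univariate marginals of $\nu_\gamma$ vanish, so $E\dot l(\theta_o)[\nu]=0$.

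Let $T$ be the $L^2$ closure of $\{\nu_\gamma(U)/c_o(U):\nu\in V\}$. The efficient score $S_\beta$ is the residual from the least squares projection of $s$ on $T$, taken componentwise.\footnote{This is problem (4) of MPP. Their display shows only a zero-mean constraint. The zero-marginal constraints inherited from $\Gamma$ must be understood as well, since otherwise the residual is zero.} It also has mean zero.

\bigskip\noindent\textbf{Assumption A3} (nonsingular information) The matrix $\I=E[S_\beta S_\beta']$ is finite and positive definite.
\bigskip

Put $\psi=\I^{-1}S_\beta$. For $\nu\in V$, the difference $\dot l(\theta_o)[\nu]-S_\beta'\nu_\beta$ lies in $T$ and is therefore orthogonal to $S_\beta$. This and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:normal}
E\big\{\psi\,\dot l(\theta_o)[\nu]\big\}=\nu_\beta,
\qquad
|\nu_\beta|\le(\operatorname{tr}\I^{-1})^{1/2}\,\|\nu\|.
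\end{equation}
For $\lambda\in\mathbb{R}^p$, the representer $\nu^*$ in equation (7) of MPP has score $\lambda'\psi$. We need it only as shorthand:
\[
\|\nu-\nu^*\|^2=E\big(\dot l(\theta_o)[\nu]-\lambda'\psi\big)^2,
\qquad
\|\nu^*\|^2=\lambda'\I^{-1}\lambda .
\]

The last assumption involves a rate $\delta_N$, which we take to satisfy $N^{-1/2}=O(\delta_N)$.\footnote{Nothing is lost. Otherwise A4(A) and (\ref{eq:normal}) would make $\sqrt N(\hat\beta-\beta_o)$ tend to zero along a subsequence, and the theorem could not hold.} Let $\Theta_N(K)=\{\theta\in\Theta_N:\|\theta-\theta_o\|\le K\delta_N\}$ and $\theta_t=\theta_o+t(\theta-\theta_o)$. Let $W_N$ be the set of directions of finite norm in $\mathbb{R}^p\times\operatorname{span}(\Gamma_N\cup\{c_o\})$.

\bigskip\noindent\textbf{Assumption A4} (convergence, approximation and second derivatives)
\begin{itemize}
\item[(A)] $\|\hat\theta-\theta_o\|=O_p(\delta_N)$, where $\delta_N^w=o(N^{-1/2})$ for some $w>1$.
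\item[(B)] $\Gamma_N$ is convex, and for each $\lambda$ near zero there is a non-random $\nu_N\in\Theta_N-\{\theta_o\}$ with $\delta_N\|\nu_N-\nu^*\|=o(N^{-1/2})$.
\item[(C)] For each $K$ there are random variables $\eta_N$ with $\delta_N\eta_N=o_p(N^{-1/2})$ such that
\[
\big|\PN\ddot l(\theta_t)[\nu,\tilde\nu]+\langle\nu,\tilde\nu\rangle\big|\le\eta_N\|\nu\|\,\|\tilde\nu\|
\]
for all $\theta\in\Theta_N(K)$, $t\in[0,1]$ and $\nu,\tilde\nu\in W_N$.
\end{itemize}

Part (A) is as in MPP. Part (B) is their approximation condition, with $\nu_N=\Pi_N\nu^*$, stated for a convex sieve such as theirs.\footnote{MPP write $\Pi_N\nu^*\in V_N-\{\theta_o\}$ and do not define $V_N$ in the main text. Here we read $V_N=\Theta_N$, as in \citet[Assumption 16]{hl}. Assumption A4$'$ allows a linear span instead.} Part (C) says that the observed information is close to the Fisher information on the span of the sieve \citep[for conditions in a similar spirit, see][]{as}. If $\eta_N=O_p(\delta_N^{w-1})$, its rate requirement is the one in (A). Note that $W_N$ contains the direction $(0,c_o)$, which rescales the density, and the proof uses this. Including it does not disturb the information equality, since $\int h\,dy=\int c\,d\mathbf{u}$ is linear in $\theta$.

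It is more customary to restrict the expected Hessian and to add an equicontinuity condition. Only the direction $\nu_N$ is then involved. In exchange, the estimator must be free to move in that direction, as in any proof that compares $\hat\theta$ with $\hat\theta\pm\varepsilon\nu_N$.

\bigskip\noindent\textbf{Assumption A4$'$} (population form) Part (A) holds, together with the following.
\begin{itemize}
\item[(B$'$)] For each $\lambda$ near zero there is a non-random $\nu_N\in V$ with $\delta_N\|\nu_N-\nu^*\|=o(N^{-1/2})$ such that, with probability tending to one, $\hat\theta+t\nu_N\in\Theta_N$ for all small $t>0$.
\item[(C$'$)] For each $K$ and $\theta\in\Theta_N(K)$, the function $t\mapsto E\dot l(\theta_t)[\nu_N]$ can be differentiated under the expectation. Uniformly in such $\theta$ and in $t\in[0,1]$,\footnote{The first line follows from the quadratic version, $E\ddot l(\theta_t)[\nu,\nu]+\|\nu\|^2=o(\delta_NN^{-1/2})$ uniformly in $\|\nu\|=O(\delta_N)$. Apply it to $\nu=\theta-\theta_o\pm\delta_N\nu_N$, subtract, and divide by $4\delta_N$. In particular, an error of $o(N^{-1})$ in the quadratic version is enough.}
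\begin{align*}
E\ddot l(\theta_t)[\theta-\theta_o,\nu_N]+\langle\theta-\theta_o,\nu_N\rangle&=o(N^{-1/2}),\\
(\PN-E)\big\{\dot l(\theta)[\nu_N]-\dot l(\theta_o)[\nu_N]\big\}&=o_p(N^{-1/2}).
\end{align*}
\end{itemize}

The next two results correspond to Theorems 1 and 2 of MPP.

\begin{theorem}\label{th:normal}
Suppose that \textbf{A1}--\textbf{A3} hold, together with \textbf{A4} or \textbf{A4}$'$. Then
\[
\hat\beta-\beta_o=\PN\psi+o_p(N^{-1/2}),
\qquad\text{and hence}\qquad
\sqrt N(\hat\beta-\beta_o)\Rightarrow N\big(0,(E[S_\beta S_\beta'])^{-1}\big).
\]
\end{theorem}

A one-dimensional submodel with direction $\nu\in V$ has Cram\'er-Rao bound $(\lambda'\nu_\beta)^2/\|\nu\|^2$ for $\lambda'\beta$. The semiparametric bound is the supremum of these \citep[see, e.g.,][]{st}.

\begin{theorem}\label{th:bound}
Under the same assumptions, the semiparametric bound for $\lambda'\beta$ equals $\|\nu^*\|^2$. The estimator $\lambda'\hat\beta$ is regular and attains it.
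\end{theorem}

\textbf{Proof.} See the Appendix.

\section{Examples}

The first example shows how A4(C) can be checked. The other two show that the theorem fails without a condition such as (C), and also without a condition such as convexity or (B$'$). The proofs do not depend on this section.

\bigskip\noindent\textbf{Example 1.}
Take normal marginals with unit variances and unknown means, use the Bernstein-Kantorovich sieve, and assume A3. Let $c_o$ be a polynomial that is positive on $[0,1]^m$, such as an FGM density with parameter in $(-1,1)$. For large $J_N$ and $\nu\in W_N$, the function $\nu_\gamma$ is a polynomial of degree below $J_N$ in each variable. Since $E\psi=0$, (\ref{eq:normal}) extends to $W_N$, so $|\nu_\beta|$ and $\|\nu_\gamma\|_{L^2}$ are $O(\|\nu\|)$. The Markov and Nikolskii inequalities \citep[Chapter 4]{dl} give
\[
\sup|\partial^\alpha\nu_\gamma|\le(2J_N^2)^{|\alpha|}J_N^m\,\|\nu_\gamma\|_{L^2}.
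\]
Hence there is $\kappa=\kappa(m)$ such that, if $J_N^\kappa\delta_N\to0$, the second and third derivatives of $l$ at $\theta_t$ in unit directions are $O(J_N^\kappa)$, uniformly in $Y$. Replacing $\theta_t$ by $\theta_o$ in (C) thus costs $O(J_N^\kappa\delta_N)$. Replacing $\PN$ by $E$ then costs $O_p(J_N^{\kappa+m}N^{-1/2})$, as is seen by summing the variances of the Hessian entries in an orthonormal basis of $W_N$. By the information equality, (C) holds whenever $J_N^{\kappa+m}\delta_N^2=o(N^{-1/2})$.

\bigskip
For the remaining examples let $Y_1\sim N(\beta,1)$, with $B=[-1,1]$ and $\beta_o=0$, and let $Y_2$ be uniform on $(0,1)$. Put $a(z)=\sin z+\cos z-e^{-1/2}$ and $b(u)=2u-1$. For $0\le\varepsilon\le0.1$, the function $c^\varepsilon(\mathbf{u})=1+\varepsilon a(\Phi^{-1}(u_1))b(u_2)$ is a copula density with values in $[0.79,1.21]$. Its score is
\begin{equation}\label{eq:ex}
\frac{\partial l(\beta,c^\varepsilon)}{\partial\beta}
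=Y_1-\beta-\frac{\varepsilon\,\dot a(Y_1-\beta)\,b(Y_2)}{1+\varepsilon\,a(Y_1-\beta)\,b(Y_2)} .
\end{equation}
The derivative of (\ref{eq:ex}) in $\beta$ is $-1+O(\varepsilon)$ uniformly, and is at most $-0.8$.

Let $c_1,c_2,\ldots$ list the non-constant Bernstein-Kantorovich densities with positive rational weights. Kantorovich polynomials of an $L^q$ function converge to it in $L^q$, $1\le q<\infty$ \citep{lorentz}. So the $c_k$ approximate every copula density in $L^1$, and every bounded one in $L^2$. Given $\varepsilon_N\to\varepsilon$, set $c_o=c^\varepsilon$ and $\Gamma_N=\{c^{\varepsilon_N},c_1,\ldots,c_{k_N}\}$. No $c_k$ equals $c_o$, so $\max_\beta El(\beta,c_k)<El(\theta_o)$ for each $k$. By the uniform law of large numbers in $\beta$, we have $\hat c=c^{\varepsilon_N}$ with probability tending to one if $k_N\to\infty$ slowly enough.

\bigskip\noindent\textbf{Example 2.}
Let $\varepsilon_N=N^{-1/4}$ for large $N$, so that $c_o=1$, $S_\beta=Y_1$ and $\nu^*=(\lambda,0)$. Expanding (\ref{eq:ex}) at $\beta=0$ in $\varepsilon_N$ gives
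\[
\sqrt N\hat\beta=\sqrt N\,\PN Y_1+E[a(Y_1)\dot a(Y_1)]\,E[b(Y_2)^2]+o_p(1)
\Rightarrow N\Big(\frac{e^{-2}-e^{-1}}{3},\,1\Big).
\]
Here A1--A3 hold, (A) holds with $\delta_N=N^{-1/4}$ and $w=3$, and (B$'$) holds with $\nu_N=\nu^*$. Yet the limit is biased.

\bigskip\noindent\textbf{Example 3.}
Let $\varepsilon_N=0.1$. With probability tending to one, $\hat\beta$ is then the MLE with a known copula, whose asymptotic variance is $1/Es^2$. As a function of $\mathbf{u}$, $S_\beta$ is orthogonal in $L^2(d\mathbf{u})$ to all polynomials with zero marginals. Its Legendre expansion shows that it is additive, say $S_\beta=Y_1+\alpha_1(U_1)+\alpha_2(U_2)$ \citep[compare][]{brw}. The score $s$ is not additive, because $s-Y_1$ vanishes at $Y_2=1/2$ but depends on $Y_1$. Hence $\I<Es^2$, and the conclusion of Theorem \ref{th:normal} fails.

Nevertheless, all of A1--A4 hold except convexity. A3 follows from $E[S_\beta Y_1]=E[sY_1]=1$, and (A) holds with $\delta_N=N^{-1/2}$. The function $g^*=c_o(S_\beta-s)$ has zero marginals, and integrating out each variable in turn shows that $\alpha_1$, $\alpha_2$ and $g^*$ are bounded. So for small $\lambda$, $c_o+\lambda g^*/\I$ is a bounded copula density, and approximating it by the $c_k$ supplies $\nu_N$. Finally, if $k_N$ grows slowly enough, $\Theta_N(K)$ eventually contains only points with $c=c_o$, and the law of large numbers gives (C) with $\eta_N=o_p(1)$.

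\section{Concluding Remarks}

We have derived normality and efficiency of the SMLE from one first-order inequality and the least squares identity (\ref{eq:normal}). For a convex sieve, a bound on the sample Hessian takes the place of the score equations and of the separate conditions on the expected and empirical remainders.

As in MPP, the convergence rate and the behavior of second derivatives are assumptions. We have not verified them for copula densities that are unbounded at the edges of the cube. Nor have we treated a boundary maximum under the population condition (C$'$) alone.

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Theorem \ref{th:normal}.}
Fix $\lambda$ near zero and put $d=\hat\theta-\theta_o$. By (A) and (\ref{eq:normal}), $|\hat\beta-\beta_o|=O_p(\delta_N)=o_p(1)$, so $\hat\beta$ is interior to $B$ with probability tending to one. Since $K$ is arbitrary, (A) lets us use (C) or (C$'$) with $\theta=\hat\theta$. Also $\|\nu_N-\nu^*\|\to0$, because $N^{-1/2}=O(\delta_N)$. We first show that
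\begin{equation}\label{eq:key}
\PN\dot l(\theta_o)[\nu_N]\le\langle d,\nu_N\rangle+o_p(N^{-1/2}).
\end{equation}

\emph{Under A4.} Let $\nu=\nu_N-d$, so that $\|\nu\|=O_p(1)$. By (B), the point $\hat\theta+t\nu=(1-t)\hat\theta+t(\theta_o+\nu_N)$ lies in $\Theta_N$ for small $t>0$. As $\hat\theta$ is a maximizer, the mean value theorem and (C) give, for some $\bar\theta$ between $\theta_o$ and $\hat\theta$,
\begin{align*}
0\ge\PN\dot l(\hat\theta)[\nu]
&=\PN\dot l(\theta_o)[\nu]+\PN\ddot l(\bar\theta)[d,\nu]\\
&=\PN\dot l(\theta_o)[\nu_N]-\langle d,\nu_N\rangle+\|d\|^2-\PN\dot l(\theta_o)[d]+o_p(N^{-1/2}).
\end{align*}
Since $\|d\|^2\ge0$, it suffices to show that, with $g=\hat c-c_o$,
\[
\PN\dot l(\theta_o)[d]=(\hat\beta-\beta_o)'\PN s+\PN\frac{g(U)}{c_o(U)}
\]
is $o_p(N^{-1/2})$. The first term is $O_p(\delta_NN^{-1/2})$. For the second, differentiating $\ln c$ twice gives $\ddot l(\theta_o)[(0,g),(0,c_o)]=-g(U)/c_o(U)$. Moreover, $\langle(0,g),(0,c_o)\rangle=\int g\,d\mathbf{u}=0$ and $\|(0,c_o)\|=1$. So (C) yields
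\[
\Big|\PN\frac{g(U)}{c_o(U)}\Big|\le\eta_N\|(0,g)\|
\le\eta_N\big(\|d\|+\|(\hat\beta-\beta_o,0)\|\big)=o_p(N^{-1/2}).
\]

\emph{Under A4$'$.} By (B$'$) we may move from $\hat\theta$ in the direction $\nu_N$ itself. The second line of (C$'$), the mean value theorem, and the first line of (C$'$) give (\ref{eq:key}) directly:
\begin{align*}
0\ge\PN\dot l(\hat\theta)[\nu_N]
&=\PN\dot l(\theta_o)[\nu_N]+E\ddot l(\bar\theta)[d,\nu_N]+o_p(N^{-1/2})\\
&=\PN\dot l(\theta_o)[\nu_N]-\langle d,\nu_N\rangle+o_p(N^{-1/2}).
\end{align*}

\emph{Conclusion.} The variable $e_N=\dot l(\theta_o)[\nu_N]-\lambda'\psi$ has mean zero and variance $\|\nu_N-\nu^*\|^2\to0$, so $\PN e_N=o_p(N^{-1/2})$. By (\ref{eq:normal}) and the Cauchy-Schwarz inequality,
\[
\big|\langle d,\nu_N\rangle-\lambda'(\hat\beta-\beta_o)\big|
=\big|E\{e_N\,\dot l(\theta_o)[d]\}\big|
\le\|\nu_N-\nu^*\|\,\|d\|=o_p(N^{-1/2}).
\]
Thus (\ref{eq:key}) becomes $\lambda'\{\PN\psi-(\hat\beta-\beta_o)\}\le o_p(N^{-1/2})$. Taking for $\lambda$ a small positive and a small negative multiple of each coordinate vector proves the expansion. The central limit theorem gives the limit law, since $E\psi=0$ and $E\psi\psi'=\I^{-1}$. \hfill$\square$

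\bigskip\noindent\textbf{Proof of Theorem \ref{th:bound}.}
Let $\lambda\ne0$. By (\ref{eq:normal}), every $\nu\in V$ satisfies
\[
(\lambda'\nu_\beta)^2=\big(E\{\lambda'\psi\,\dot l(\theta_o)[\nu]\}\big)^2\le\lambda'\I^{-1}\lambda\,\|\nu\|^2 .
\]
By the definition of $T$, $\lambda'\psi$ is an $L^2$ limit of scores $\dot l(\theta_o)[\nu]$ with $\nu\in V$, and along such a sequence the ratio of the two sides tends to one. The bound is therefore $\lambda'\I^{-1}\lambda=\|\nu^*\|^2$, which is the asymptotic variance of $\lambda'\hat\beta$ in Theorem \ref{th:normal}.

For regularity, take a submodel $\theta(t)$ that is differentiable in quadratic mean at $\theta(0)=\theta_o$, with score $\dot l(\theta_o)[\nu]$ and $\beta(t)=\beta_o+t\nu_\beta+o(t)$. The log-likelihood ratio of $\theta(N^{-1/2})$ to $\theta_o$ equals $\sqrt N\,\PN\dot l(\theta_o)[\nu]-\|\nu\|^2/2+o_p(1)$ \citep[Lemma 25.14]{vdv}. By Theorem \ref{th:normal} and (\ref{eq:normal}), this ratio and $\sqrt N(\hat\beta-\beta_o)$ are jointly asymptotically normal with covariance $\nu_\beta$. Le Cam's third lemma \citep[Example 6.7]{vdv} states that passing to the alternative then shifts the limiting mean of the statistic by this covariance and leaves its variance unchanged. Hence $\sqrt N\{\hat\beta-\beta(N^{-1/2})\}\Rightarrow N(0,\I^{-1})$ under $\theta(N^{-1/2})$, whatever the submodel. \hfill$\square$

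\begin{thebibliography}{99}

\bibitem[Andresen and Spokoiny(2014)]{as}
Andresen, A. and V. Spokoiny (2014). Critical dimension in profile semiparametric estimation. \emph{Electronic Journal of Statistics} 8, 3077--3125.

\bibitem[Bickel et~al.(1991)]{brw}
Bickel, P.~J., Y. Ritov and J.~A. Wellner (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Annals of Statistics} 19, 1316--1346.

\bibitem[Chen et~al.(2006)]{cft}
Chen, X., Y. Fan and V. Tsyrennikov (2006). Efficient estimation of semiparametric multivariate copula models. \emph{Journal of the American Statistical Association} 101, 1228--1240.

\bibitem[Chen et~al.(2009)]{cwy}
Chen, X., W.~B. Wu and Y. Yi (2009). Efficient estimation of copula-based semiparametric Markov models. \emph{Annals of Statistics} 37, 4214--4253.

\bibitem[Cram\'er(1946)]{cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

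\bibitem[DeVore and Lorentz(1993)]{dl}
DeVore, R.~A. and G.~G. Lorentz (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Ding and Nan(2011)]{dn}
Ding, Y. and B. Nan (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Annals of Statistics} 39, 3032--3061.

\bibitem[Han and Lee(2018)]{hl}
Han, S. and S. Lee (2018). Estimation in a generalization of bivariate probit models with dummy endogenous regressors. arXiv:1808.05792.

\bibitem[Lorentz(1986)]{lorentz}
Lorentz, G.~G. (1986). \emph{Bernstein Polynomials}, 2nd ed. Chelsea.

\bibitem[Medovikov et~al.(2024)]{mpp}
Medovikov, I., V. Panchenko and A. Prokhorov (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

\bibitem[Nesterov and Nemirovskii(1994)]{nn}
Nesterov, Y. and A. Nemirovskii (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

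\bibitem[Sancetta and Satchell(2004)]{ss}
Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory} 20, 535--562.

\bibitem[Severini and Tripathi(2001)]{st}
Severini, T.~A. and G. Tripathi (2001). A simplified approach to computing efficiency bounds in semiparametric models. \emph{Journal of Econometrics} 102, 23--66.

\bibitem[Shen(1997)]{shen}
Shen, X. (1997). On methods of sieves and penalization. \emph{Annals of Statistics} 25, 2555--2591.

\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
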